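\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sample Complexity of $N$-Player Monotone Stochastic Games\\ Is $\epsilon^{-2}(\log N)^{3+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the number of players affects the sample complexity of merely monotone stochastic games. Each of $N$ players has a convex cost that is Lipschitz in its own strategy, and receives one noisy subgradient per round. We seek a profile at which no player can gain more than $\epsilon$ by deviating. For $N^{-O(1)}\le\epsilon\le(\log N)^{-2}$, we prove that the minimax number of samples per player is $\epsilon^{-2}(\log N)^{3+o(1)}$. The lower bound holds for every randomized scheme, even a centralized one, and already for games of identical interest. It rests on a random convex function in which ties between cuts create new cuts at finer scales. The upper bound is attained by an iterative Tikhonov method in which each player uses only its own samples and adapts a logarithmic regularizer to its own movement. The method requires no smoothness, no regularity in rival strategies and no independence of the noise across players, and it tolerates bias. It therefore extends to aggregative games over time-varying networks and to monotone hierarchical games whose leaders share their followers.
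\end{abstract}

\section{Introduction}
A Nash equilibrium (NE) is a profile of strategies from which no player wishes to deviate. When costs are expectation-valued and the concatenated subgradient map is monotone, approximate equilibria can be computed from sampled subgradients. The number of samples then grows essentially as $\epsilon^{-2}$ in the accuracy $\epsilon$. In models of markets, power systems and communication networks, however, the large parameter is the number of players $N$. This paper asks how many samples each player needs in a game with $N$ participants if \emph{every} participant must end within $\epsilon$ of a best response. We begin by reviewing what is known.

\subsection{Prior work on NE computation}
To compare results, suppose that each player's strategy set, subgradients and noise have unit size. The joint strategy set then has diameter of order $\sqrt N$, and the joint noise has variance of order $N$.

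\noindent(i) {\em Distributed and regularized schemes.} Iterative Tikhonov regularization for stochastic monotone problems was developed in \cite{kns13}, and consensus-based schemes for aggregative games in \cite{kns16}. Lei, Shanbhag and Chen \cite{lsc} combined the two for merely monotone games and allowed each player to have private followers. Their bound on the gap function contains the term $N^5K^{-1/2+\tau}$ after $K$ rounds. They ask whether their sample complexity is optimal and what the impact of $N$ is, and they leave non-private hierarchy to future work. Centralized stochastic approximation gives a gap of order $N/\sqrt K$ \cite{jnt}. Monotone hierarchical games are also studied in \cite{cs}.

\noindent(ii) {\em Small residuals.} Allen-Zhu \cite{az} introduced recursive regularization to make gradients small. It was extended to nonsmooth convex functions in \cite{dd}, to Lipschitz monotone problems in \cite{cl,al,lk}, and to non-Euclidean geometries, for differentially private gap bounds, in \cite{bgm}. Driving the Euclidean residual below $\epsilon$ yields an $\epsilon$-NE, but costs $\widetilde{\mathcal O}(N/\epsilon^2)$ samples per player.

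\noindent(iii) {\em Lower bounds.} A single player needs $\Omega(\epsilon^{-2})$ samples \cite{ny}. Foster et al.\ \cite{foster} showed that small gradients cost one additional logarithm; see \cite{ks} for nonsmooth functions. The upper bounds in \cite{dd,lk} carry three logarithms of the accuracy. Lee and Kim \cite{lk} point out the gap between one and three for the Euclidean residual. Our lower bound concerns the worst player and makes no claim about that Euclidean question. Table \ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Literature & Applicability & Metric & Samples per player\\\hline
\cite{lsc} & monotone, Lipschitz map, network & gap function & $\mathcal O((N^5/\epsilon)^{2+\delta})$\\\hline
\cite{jnt} & monotone & gap function & $\mathcal O(N^2/\epsilon^2)$\\\hline
\cite{cl,al,lk} & monotone, Lipschitz map & Euclidean residual & $\widetilde{\mathcal O}(N/\epsilon^2)$\\\hline
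{\bf Theorem \ref{thm:up}} & monotone, nonsmooth & worst player's gain & $\mathcal O(\epsilon^{-2}\ln^3N\,\ln\ln N)$\\\hline
{\bf Theorem \ref{thm:low}} & any randomized scheme & worst player's gain & $\Omega(\epsilon^{-2}\ln^3N/(\ln\ln N)^2)$\\\hline
\end{tabular}
\caption{Dependence on $N$ when $N^{-O(1)}\le\epsilon\le(\ln N)^{-2}$. Network factors and terms involving the Lipschitz constant of the map are omitted.}\label{tab}
\end{table}

\begin{tcolorbox}
{\bf Questions.}

\noindent(I) How must the number of samples per player grow with $N$?

\noindent(II) Can this growth be matched without smoothness and without a coordinator?

\noindent(III) Does the guarantee survive networked communication and shared followers?
\end{tcolorbox}

\subsection{Outline and contributions}
\noindent{\bf I. The complexity in $N$.} We show that $\epsilon^{-2}(\ln N)^{3+o(1)}$ samples per player are necessary and sufficient (Corollary \ref{cor:law}). A union bound over players would suggest one logarithm. Theorem \ref{thm:low} shows that their interaction forces two more. In the hard game, errors of size $K^{-1/2}$ add up across nearly $\ln N$ scales, and the worst player suffers a further factor $\sqrt{\ln N}$.

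\noindent{\bf II. A matching distributed scheme.} Algorithm \ref{alg} is a recursive regularization scheme in the sense of \cite{az}. Its regularizer is of the logarithmic type used in online learning \cite{ghs,jc}. The new ingredient is a rule by which each player truncates its old regularizer and rescales the next one according to the distance it has just moved. The perturbation felt by each player then telescopes.

\noindent{\bf III. Networks and shared followers.} The scheme tolerates a bias of order $\epsilon/\ln(N/\epsilon)$ per player. As a consequence, its sample complexity is unaffected by a time-varying network, and it applies to monotone hierarchical games whose followers need not be private.

Section \ref{sec:form} formulates the problem. Section \ref{sec:alg} presents the algorithm and Section \ref{sec:low} the lower bound. Section \ref{sec:ext} treats networks and hierarchy, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

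{\bf Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $[T]=\{1,\dots,T\}$. For a profile $x=(x_1,\dots,x_N)$ we write $\|x\|_1=\sum_i\|x_i\|$. The $t$th coordinate vector is $e_t$, and $a_+=\max\{a,0\}$.

\section{Problem Formulation}\label{sec:form}
\subsection{Problem Statement}
Player $i\in[N]$ chooses $x_i\in\X_i\subset\R^{m_i}$ and incurs the cost $f_i(x_i,x_{-i})$. Let $\X=\prod_i\X_i$. A profile $x\in\X$ is an \emph{$\epsilon$-NE} if
\[
f_i(x)\le f_i(x_i',x_{-i})+\epsilon\qquad\text{for all }i\in[N]\text{ and all }x_i'\in\X_i .
\]
In round $k$, a profile $x_k\in\X$ is chosen on the basis of the history $\mathcal F_k$, and each player receives one sample $g_{i,k}$. The number of rounds is thus the number of samples per player.

\subsection{Assumptions}
\begin{assumption}\label{a:game}
(a) Each $\X_i$ is nonempty, compact and convex, with diameter at most $1$.\\
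(b) There is a Borel map $\phi=(\phi_1,\dots,\phi_N)$ on $\X$ such that $\|\phi_i(x)\|\le1$ and $f_i(x_i',x_{-i})\ge f_i(x)+\ip{\phi_i(x)}{x_i'-x_i}$ for all $x\in\X$ and $x_i'\in\X_i$.\\
(c) $\ip{\phi(x)-\phi(x')}{x-x'}\ge0$ for all $x,x'\in\X$.
\end{assumption}

\begin{assumption}\label{a:noise}
For all $i$ and $k$, almost surely, $\E[\|g_{i,k}\|^2\mid\mathcal F_k]\le1$ and $\|\E[g_{i,k}\mid\mathcal F_k]-\phi_i(x_k)\|\le b$.
\end{assumption}

The map $\phi$ may be discontinuous. The unit constants are a normalization: with diameters $D$ and subgradients and samples of size $M$, replace $\epsilon$ by $\epsilon/(MD)$ and $b$ by $b/M$.

Let $\mathsf K(N,\epsilon)$ be the least number of rounds in which some scheme returns an $\epsilon$-NE with probability at least $2/3$, for every game and oracle satisfying Assumptions \ref{a:game} and \ref{a:noise} with $b=0$. Here a scheme knows the strategy sets, may randomize, and sees the samples of all players.

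\section{A Distributed Tikhonov Algorithm with Adaptive Scales}\label{sec:alg}
\subsection{Algorithm Design}
For a scale $\pi>0$ and a truncation radius $d\in[0,\infty]$, define
\[
\psi_\pi^d(v)=\int_0^{\|v\|}\ln\Big(1+\frac{\min\{t,d\}}{\pi}\Big)dt,\qquad\psi_\pi=\psi_\pi^\infty .
\]
These functions are convex and continuously differentiable. Let $\D_\pi(u,v)=\psi_\pi(u)-\psi_\pi(v)-\ip{\nabla\psi_\pi(v)}{u-v}$.

The algorithm runs in epochs. In epoch $s$, player $i$ holds a center $c_{i,s}$ and a scale $\pi_{i,s}$. It uses the regularizer
\begin{equation}\label{eq:R}
R_{i,s}(x_i)=\psi_{\pi_{i,s}}(x_i-c_{i,s})+\sum_{r<s}\psi_{\pi_{i,r}}^{d_{i,r}}(x_i-c_{i,r}),
\end{equation}
where $d_{i,r}$ is the distance it moved in epoch $r$. Given $\epsilon,p\in(0,1)$, set
\begin{equation}\label{eq:par}
S=\Big\lceil\log_2\frac{4N}{p\epsilon^2}\Big\rceil,\qquad\eta=\frac{\epsilon}{16S},\qquad\alpha=10^{-4}\eta,\qquad K=\Big\lceil\frac{2\ln(5000S)}{\alpha\eta}\Big\rceil .
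\end{equation}

\begin{algorithm}[h]
\caption{Iterative Tikhonov Regularization with Adaptive Scales (player $i$)}\label{alg}
{\it Initialize:} Choose $c_{i,1}\in\X_i$ and set $\pi_{i,1}=1$.

{\it For $s=1,\dots,S$:}

{\bf Strategy Update.} Set $x_{i,0}=c_{i,s}$. For $k=0,\dots,K-1$, observe $g_{i,k}$ and compute
\begin{align*}
\hat g_{i,k}&=g_{i,k}\,\mathbf 1\{\|g_{i,k}\|\le1/(8\alpha)\}+\eta\nabla R_{i,s}(x_{i,k}),\\
x_{i,k+1}&=\argmin_{x_i\in\X_i}\big\{\alpha\ip{\hat g_{i,k}}{x_i}+\D_{\pi_{i,s}}(x_i-c_{i,s},\,x_{i,k}-c_{i,s})\big\}.
\end{align*}
{\bf Rescaling.} Set $c_{i,s+1}=x_{i,K}$, $\ d_{i,s}=\|c_{i,s+1}-c_{i,s}\|$ and $\pi_{i,s+1}=(\pi_{i,s}+d_{i,s})/32$.

{\it Output:} $\hat x_i=c_{i,S+1}$.
\end{algorithm}

The players share only the parameters \eqref{eq:par}. A player that barely moves tightens its regularizer, while a player that moves far loosens it.

\subsection{Preliminary Results}
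The first lemma shows that regularization perturbs \emph{each} player only slightly, along every sample path.

\begin{lemma}\label{lem:tilt}
For all $i$, all $s\le S$ and all $x_i\in\X_i$, we have $32^{1-s}\le\pi_{i,s}\le1$ and $\eta\|\nabla R_{i,s}(x_i)\|\le\epsilon/4$.
\end{lemma}
\begin{proof}
The bounds on $\pi_{i,s}$ follow by induction from $0\le d_{i,s}\le1$. Since $1+d_{i,r}/\pi_{i,r}=32\pi_{i,r+1}/\pi_{i,r}$,
\[
\|\nabla R_{i,s}(x_i)\|\le\ln\Big(1+\frac1{\pi_{i,s}}\Big)+\sum_{r<s}\ln\frac{32\pi_{i,r+1}}{\pi_{i,r}}=\ln(1+\pi_{i,s})+(s-1)\ln32\le4S .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:breg}
For all $u,v$ and $\pi>0$, the following hold.\\
(a) $\|u-v\|\le(\pi+\|u\|)/32+18\D_\pi(u,v)$.\\
(b) If $\|w\|\le1/4$, then $\ip{w}{v-u}-\D_\pi(u,v)\le\|w\|^2(\pi+\|v\|)$.
\end{lemma}
\begin{proof}
At a point of norm $r>0$, the Hessian of $\psi_\pi$ has radial eigenvalue $1/(\pi+r)$ and tangential eigenvalue $r^{-1}\ln(1+r/\pi)\ge1/(\pi+r)$. Write $a=\|u-v\|$ and $\D=\D_\pi(u,v)$. Taylor's formula gives $\D\ge a^2/(2(z+a))$, both for $z=\pi+\|u\|$ and for $z=\pi+\|v\|$.

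The first choice yields $a\le2\D+\sqrt{2\D z}\le18\D+z/32$, which is (a). With the second choice, $\D\ge a^2/(4z)$ if $a\le z$, and $\D\ge a/4$ otherwise. In either case $\|w\|a-\D\le\|w\|^2z$.
\end{proof}

We next introduce the regularized equilibria. Let $\mathcal A$ be a maximal monotone extension of $\phi+N_\X$, where $N_\X$ is the normal cone. Its domain lies in $\X$: a point outside $\X$ would violate monotonicity against long normal vectors at its projection onto $\X$. Put $R_s(x)=\sum_iR_{i,s}(x_i)$. The operator $\mathcal A+\eta\nabla R_s$ is maximal monotone and has a bounded domain, so it is surjective \cite[Chapters 21 and 25]{bc}. Hence there is $y_s\in\X$ with $-\eta\nabla R_s(y_s)\in\mathcal A(y_s)$. As $R_s$ is strongly convex on $\X$, this point is unique and is determined at the start of epoch $s$. Monotonicity of $\mathcal A$ gives
\begin{align}
\ip{\phi(x)+\eta\nabla R_s(y_s)}{x-y_s}&\ge0\qquad\forall x\in\X,\label{eq:minty}\\
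\ip{\nabla R_{s+1}(y_{s+1})-\nabla R_s(y_s)}{y_{s+1}-y_s}&\le0 .\label{eq:two}
\end{align}
We measure progress by
\[
Z_s=\sum_i\pi_{i,s}+\|y_s-c_s\|_1 .
\]
The next two propositions are proved in Appendix \ref{app:up}.

\begin{proposition}\label{prop:inner}
Let Assumptions \ref{a:game} and \ref{a:noise} hold with $b\le\alpha$. Conditionally on the history at the start of epoch $s$, the expectation of $\|c_{s+1}-y_s\|_1$ is at most $Z_s/16$.
\end{proposition}

\begin{proposition}\label{prop:outer}
Under Assumption \ref{a:game}, $Z_{s+1}\le Z_s/8+6\|c_{s+1}-y_s\|_1$.
\end{proposition}

\subsection{Main Results}
\begin{theorem}[{\bf Sample complexity of Algorithm \ref{alg}}]\label{thm:up}
Let Assumptions \ref{a:game} and \ref{a:noise} hold with $b\le\alpha$. With probability at least $1-p$, the output $\hat x$ of Algorithm \ref{alg} is an $\epsilon$-NE. Each player uses
\[
SK=\mathcal O\big(\epsilon^{-2}S^3\ln S\big),\qquad S=\lceil\log_2(4N/(p\epsilon^2))\rceil,
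\]
samples, and the implied constant is absolute.
\end{theorem}
\begin{proof}
Propositions \ref{prop:inner} and \ref{prop:outer} give $\E Z_{s+1}\le\E Z_s/2$, and $Z_1\le2N$. Therefore $\E\|\hat x-y_S\|_1\le N2^{-S}/4\le p\epsilon^2/16$. By Markov's inequality, $\delta:=\|\hat x-y_S\|_1\le\epsilon^2/16$ with probability at least $1-p$.

On this event, fix $i$ and $x_i'\in\X_i$, and put $t=\epsilon/4$. Let $v$ be obtained from $\hat x$ by replacing $\hat x_i$ with $\hat x_i+t(x_i'-\hat x_i)$. By \eqref{eq:minty} and Lemma \ref{lem:tilt},
\[
t\ip{\phi_i(v)}{\hat x_i-x_i'}=\ip{\phi(v)}{\hat x-y_S}+\ip{\phi(v)}{y_S-v}\le\delta+\tfrac\epsilon4(\delta+t)\le2\delta+\tfrac\epsilon4t .
\]
The subgradient inequalities at $\hat x$ and at $v$ now give
\[
f_i(\hat x)-f_i(x_i',\hat x_{-i})\le t+(1-t)\ip{\phi_i(v)}{\hat x_i-x_i'}\le t+2\delta/t+\epsilon/4\le\epsilon .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:low}
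In this section we show that none of the three logarithms can be removed. We use three known devices: cuts with decreasing offsets \cite{ny,nem94}, hidden directions that are revealed one at a time \cite{cdhs}, and an oracle that answers only rarely \cite{arj}. The recursive averaging of cuts, and the way the resulting functions are chained into a game, are new to our knowledge.

\subsection{Construction of a Hard Function}
Throughout this section and Appendix \ref{app:low}, $N$ is larger than an absolute constant. Set
\begin{gather*}
n=\lfloor\sqrt N\rfloor,\qquad\ell=\ln n,\qquad L=\Big\lfloor\frac{\ell}{500\ln\ell}\Big\rfloor,\qquad q=\lceil\ell^3\rceil,\qquad T=L^3q,\\
\Delta_j=n^{0.6}\,T^{7(L-j)}\quad(j\in[L]),\qquad\rho=\frac{L}{30}\sqrt{\frac\ell T}=\frac1{30}\sqrt{\frac{\ell}{Lq}} .
\end{gather*}
Note that $T\le\ell^6$ and $T^{7L}\le n^{0.1}$. Let $A\in\{\pm1\}^{n\times T}$ have independent uniform entries and columns $a_1,\dots,a_T$. Let $\xi_{j,t}$ be independent and uniform on $[0,1]$, and define the offsets
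\[
H_{j,t}=\big(3(T-t+1)+\xi_{j,t}\big)\Delta_j,\qquad j\in[L],\ t\in[T].
\]
Thus $3\Delta_j\le H_{j,t}\le4T\Delta_j$, and $H_{j,t}\le H_{j,\tau}-2\Delta_j$ whenever $t>\tau$.

A \emph{cut} $P$ has a level $j\in[L]$, an index $t\in[T]$, a weight vector $\theta_P\in\R_+^T$ and a height $H_P$. Cuts are defined recursively.
\begin{itemize}
\item For each $t$ there is one cut of level $1$ and index $t$. It has $(\theta_P,H_P)=(e_t,H_{1,t})$.
\item Let $2\le j\le L$, and let $P_1,\dots,P_q$ be any cuts of level $j-1$ whose indices are distinct and smaller than $t$. Then there is a cut of level $j$ and index $t$ with
\[
(\theta_P,H_P)=(e_t,H_{j,t})+\frac1q\sum_{r=1}^q(\theta_{P_r},H_{P_r}).
\]
\end{itemize}
Let the slope $\gamma_P\in\R^n$ be $A\theta_P$ with every entry clipped to $[-2,2]$. Define the convex functions
\[
\Phi(v)=\max\Big\{0,\ \max_P\big(H_P+\ip{\gamma_P}{v}\big)\Big\},\qquad\bar\Phi(u)=\E_U\,\Phi(u+TU),
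\]
where $U$ is uniform on $[-1,1]^n$. A \emph{query} to $\Phi$ returns its value and the slope of the first maximizer, in a fixed ordering of the terms.

The idea is as follows. A small gradient of $\bar\Phi$ can arise only from averaging many nearly tied cuts. But $q$ tied cuts of one level, with distinct indices, are overtaken by a cut of the next level, which adds one more unit of weight. A scheme is thereby driven to level $L$, where a total weight $L$ must be spread over only $T$ columns.

\subsection{Preliminary Results}
The following result is proved in Appendix \ref{app:low}.

\begin{proposition}\label{prop:core}
Suppose a randomized procedure makes at most $T-1$ queries to $\Phi$ at points of $[-2T,2T]^n$ and then outputs $u\in[-1,1]^n$. With probability at least $1-2T^{-2}$, there is a set $B\subset[n]$ such that
\[
|B|\ge n^{0.99}\qquad\text{and}\qquad\frac1{|B|}\sum_{i\in B}\partial_i\bar\Phi(u)\ge\rho .
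\]
\end{proposition}

This does not yet exclude an equilibrium, because the players in $B$ could sit on the boundary of their strategy sets. We therefore chain $T$ independent copies of $\Phi$, played by disjoint groups. Moving many players of one group to the boundary activates the next copy, and a scheme cannot reach the end of the chain in time.

\subsection{Main Results}
\begin{theorem}[{\bf Lower bound}]\label{thm:low}
There are absolute constants $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $0<\epsilon\le(\ln N)^{-2}$,
\[
\mathsf K(N,\epsilon)\ \ge\ \frac{c\,(\ln N)^3}{\epsilon^2(\ln\ln N)^2}.
\]
This holds even for games in which all players have the same convex cost.
\end{theorem}
\begin{proof}
{\em The game.} Every strategy set is the ball of radius $1/2$ about the origin of $\R^n$. Form $T$ groups of $n$ players. The remaining players do not affect the cost. Give group $g$ an independent copy $\Phi_g$ of $\Phi$ and an independent, uniformly random unit vector $\omega_g\in\R^n$. Define
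\[
u^g=\big(2\ip{\omega_g}{x_i}\big)_{i\in\text{group }g}\in[-1,1]^n,\qquad\kappa(u)=\|u\|^2/T-n^{0.9},
\]
\begin{equation}\label{eq:F}
F(x;U)=\max_{r\in[T]}\Big\{\sum_{g\le r}\Phi_g(u^g+TU^g)+\sum_{g<r}\kappa(u^g)\Big\},
\end{equation}
where $U^1,\dots,U^T$ are independent and uniform on $[-1,1]^n$. The function $F(\cdot\,;U)$ is convex. Let $F'(x;U)$ be the subgradient formed from the smallest maximizing $r$ and the slopes returned by the $\Phi_g$. Each player's block of $F'$ has norm at most $2(2+2/T)\le5$.

Put $\lambda=5\epsilon/\rho$. Since $\rho\ge\ell^{-3/2}/50$ and $\epsilon\le\ell^{-2}$, we have $5\lambda\le1$. Give every player the cost $\lambda\E_UF(x;U)$, and let $\phi=\lambda\E_UF'$. This is a subgradient of the common cost, so Assumption \ref{a:game} holds. Each round is independently declared \emph{informative} with probability $p_0=25\lambda^2$. In an informative round the oracle draws a fresh $U$ and returns $\lambda F'(x;U)/p_0$. Otherwise it returns $0$. Assumption \ref{a:noise} holds with $b=0$.

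Consider any scheme whose number of rounds is at most
\begin{equation}\label{eq:rounds}
\frac{T}{4p_0}=\frac{T\rho^2}{2500\,\epsilon^2}=\frac{L^2\ell}{2500\cdot900\,\epsilon^2}.
\end{equation}
By Markov's inequality, it has $T$ or more informative rounds with probability at most $1/4$. Stop it, with an arbitrary output, before a $T$th informative answer. We show that the stopped scheme returns an $\epsilon$-NE of the random game with probability $o(1)$. The original scheme then succeeds with probability below $2/3$ on some fixed game, and \eqref{eq:rounds} gives the theorem.

{\em The end of the chain is not reached.} Consider the auxiliary interaction in which the $\tau$th informative answer is computed with $r\le\tau$ in \eqref{eq:F}. There the $\tau$th informative query is independent of the data of the groups $g\ge\tau$. For these groups $\E\|u^g\|^2\le1$, so $\|u^g\|^2\le n^{0.1}$ except with probability $n^{-0.1}$. Also $u^g+TU^g$ is independent of $\Phi_g$, so Lemma \ref{lem:approx}(c) gives $\Phi_g(u^g+TU^g)\le2n^{0.7}$ except with probability $2/n$.

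With probability $1-o(1)$, these bounds hold for all $\tau$ and all $g\ge\tau$. Passing from $r-1$ to $r>\tau$ in \eqref{eq:F} then adds $\kappa(u^{r-1})+\Phi_r(u^r+TU^r)<0$. Hence the auxiliary and the true interactions coincide. The output of the auxiliary interaction is independent of $\omega_T$. Therefore, with probability $1-o(1)$, the true output satisfies $\kappa(u^T)\le0$.

{\em Some player can deviate.} For any fixed $g$, the stopped scheme can be simulated with at most $T-1$ queries to $\Phi_g$ by a procedure that knows all other data. So, with probability at least $1-2/T$, the conclusion of Proposition \ref{prop:core} holds at the output for every group.

Let $g$ be the first group with $\kappa(u^g)\le0$ at the output, and let $B$ be its set from Proposition \ref{prop:core}. At most $4Tn^{0.9}$ players of this group have $u_i^g<-1/2$. Since $|B|\ge n^{0.99}$ and $\partial_i\bar\Phi_g\le2$, some $i\in B$ satisfies
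\[
u_i^g\ge-1/2\qquad\text{and}\qquad\partial_i\bar\Phi_g(u^g)\ge\rho/2 .
\]
Let this player switch to the feasible strategy $(u_i^g-\frac12)\omega_g/2$, which lowers $u_i^g$ by $1/2$. The derivative $\partial_i\bar\Phi_g$ is an average of difference quotients of $\Phi_g$ over intervals of length $2T$, so it is $(2/T)$-Lipschitz in $u_i^g$. Hence $\bar\Phi_g$ falls by at least $\rho/4-1/T$. The term $\kappa(u^g)$ changes by at most $1/T$.

All earlier groups have $\kappa>0$, and all copies of $\Phi$ are nonnegative. So for every $U$, both before and after the switch, the maximum in \eqref{eq:F} is attained at some $r\ge g$. The player therefore gains at least $\lambda(\rho/4-2/T)>\lambda\rho/5=\epsilon$.
\end{proof}

Combining Theorem \ref{thm:up}, with $p=1/3$, and Theorem \ref{thm:low} answers Questions (I) and (II).

\begin{corollary}[{\bf Impact of the number of players}]\label{cor:law}
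Fix $a>0$. Uniformly over $N^{-a}\le\epsilon\le(\ln N)^{-2}$,
\[
\mathsf K(N,\epsilon)=\epsilon^{-2}(\ln N)^{3+o(1)}\qquad\text{as }N\to\infty,
\]
and Algorithm \ref{alg} is optimal up to a factor $\mathcal O_a((\ln\ln N)^3)$.
\end{corollary}

\begin{remark}
Smoothness does not lower the exponent at high accuracy. Let $\Psi$ be the common cost above. Replace it by $\E\Psi((1-\mu)x+\mu U')$, where $U'$ is uniform on $\X$ and $\mu=\rho/(100N)$. This changes the cost by at most $5\lambda\mu N=\epsilon/4$, so an $(\epsilon/2)$-NE of the new game is an $\epsilon$-NE of the old one. One call to the old oracle simulates an oracle for the new game. The sampled points for $x$ and $x'$ have total variation distance at most $n\|x-x'\|_1/\mu$. Hence the new gradient has Lipschitz constant at most $10\lambda Nn/\mu\le\epsilon N^3$. For $\epsilon\le N^{-3}$, the lower bound therefore holds, at accuracy $\epsilon/2$, even when $\phi$ is $1$-Lipschitz.
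\end{remark}

\section{Extension to networked and hierarchical regimes}\label{sec:ext}
\subsection{Aggregative Games over Time-Varying Networks}
As in \cite{lsc}, suppose that $\phi_i(x)=F_i(x_i,\sigma(x))$, where the aggregate $\sigma(x)=\sum_jh_j(x_j)$ is observed by no player.

\begin{assumption}\label{a:net}
There are constants $M_h,L_F\ge1$ such that the following hold.\\
(a) $\|h_j\|\le M_h$ on $\X_j$. Whenever $x\in\X$ and $\|z-\sigma(x)\|\le1$, we have $\|F_i(x_i,z)-\phi_i(x)\|\le L_F\|z-\sigma(x)\|$, and player $i$ can draw an unbiased sample of $F_i(x_i,z)$ with second moment at most $1$.\\
(b) The communication matrices are doubly stochastic with positive diagonals. Their nonzero entries are at least $\varsigma>0$, and the union of any $P_0$ consecutive graphs is strongly connected.
\end{assumption}

Under (b), every entry of a product of $J$ consecutive matrices is within $2\beta^{J-1}$ of $1/N$, where $\beta=(1-\varsigma/(4N^2))^{1/P_0}$; see \cite[Lemma 2]{lsc}.

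\begin{corollary}
Let Assumptions \ref{a:game} and \ref{a:net} hold. Suppose that in each round of Algorithm \ref{alg} the players run
\[
J=1+\big\lceil(1-\beta)^{-1}\ln(2N^2M_hL_F/\alpha)\big\rceil
\]
consensus steps from the values $h_j(x_{j,k})$. Suppose that player $i$ then samples at $z_i=Nv_i$, where $v_i$ is its consensus value. Then the conclusion of Theorem \ref{thm:up} holds. In particular, the number of samples does not depend on the network or on $L_F$.
\end{corollary}
\begin{proof}
We have $\|z_i-\sigma(x_k)\|\le2N^2M_h\beta^{J-1}\le\alpha/L_F$, so Assumption \ref{a:noise} holds with $b=\alpha$.
\end{proof}

\subsection{Hierarchical Games with Shared Followers}
Now suppose that $f_i(x)=C_i\big(x_i,\sigma(x),w_i(x_i,\sigma(x))\big)$, where $w_i$ is the equilibrium response of a set of followers. The followers are private if $w_i$ depends only on $x_i$. They are shared if all $w_i$ equal one function of $\sigma(x)$, in which case the coupling between leaders is itself nonsmooth. Subgradients are not available, but $f_i$ can be evaluated approximately by solving the followers' problem.

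\begin{corollary}
Let $m=\max_im_i$, $L_0\ge1$ and $\mu=\epsilon/(4NL_0)$. Let Assumption \ref{a:game}(a) hold. On $\prod_i(\X_i+\mu\mathbb B)$, let Assumptions \ref{a:game}(b) and \ref{a:game}(c) hold, and let $|f_i(x)-f_i(x')|\le L_0\|x-x'\|_1$. Take $S$ and $\alpha$ from \eqref{eq:par} with accuracy $\epsilon/(8m)$. Then an $\epsilon$-NE can be computed with probability at least $1-p$ from $\mathcal O(m^2\epsilon^{-2}S^3\ln S)$ cost evaluations per leader, each with error at most $\alpha\mu$.
\end{corollary}
\begin{proof}
Let $u$ be uniform on the product of the unit balls. The game with costs $f_i^\mu(x)=\E f_i(x+\mu u)$ satisfies Assumption \ref{a:game} with $\phi^\mu(x)=\E\phi(x+\mu u)$. Monotonicity is preserved because all costs are smoothed by the same perturbation. Moreover $|f_i^\mu-f_i|\le\epsilon/4$, so an $(\epsilon/2)$-NE of this game suffices.

In each round, leader $i$ draws $u_i$ and an independent uniform unit vector $s_i$. With $\tilde x=x+\mu u$, it forms
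\[
g_i=\frac{m_i}{\mu}\big[f_i(x_i+\mu s_i,\tilde x_{-i})-f_i(\tilde x)\big]s_i .
\]
With exact values, $\|g_i\|\le2m$. The divergence theorem, used as in \cite{fkm}, gives $\E g_i=\phi_i^\mu(x)$. Evaluation errors change $g_i$ by at most $2m\alpha$. Divide all costs by $4m$ and apply Theorem \ref{thm:up}.
\end{proof}

One consensus estimate of $\sigma(\tilde x)$ serves for both evaluations, since leader $i$ can correct its own term. Suppose the followers solve a deterministic, strongly monotone problem and all data are Lipschitz. Then each evaluation takes $\mathcal O(\ln(1/(\alpha\mu)))$ projection steps. If the followers' map must itself be sampled, the required accuracy costs polynomially many lower-level samples in $N$.

\section{Conclusions}\label{sec:con}
We have shown that protecting every player of a monotone stochastic game costs a factor $(\ln N)^{3+o(1)}$ over the sample complexity of a single player. No centralized scheme does better. A Tikhonov method in which each player uses only its own samples attains this factor without smoothness.

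Our bounds differ by a factor of order $(\ln\ln N)^3$. The lower bound requires $\epsilon\le(\ln N)^{-2}$, uses strategy sets of dimension $\lfloor\sqrt N\rfloor$, and does not restrict the dimension of the aggregate. We do not determine the exponent for fixed $\epsilon$, for scalar strategies, or for aggregates of fixed dimension.

\appendix
\section{Proofs of Propositions \ref{prop:inner} and \ref{prop:outer}}\label{app:up}
\begin{proof}[Proof of Proposition \ref{prop:inner}]
Condition on the start of the epoch and drop the index $s$. Let
\[
V_k=\sum_i\D_{\pi_i}(y_i-c_i,\,x_{i,k}-c_i).
\]
By Lemma \ref{lem:breg}(a),
\begin{equation}\label{eq:dist}
\|x_k-y\|_1\le Z/32+18V_k .
\end{equation}
By Lemma \ref{lem:tilt}, $\|\alpha\hat g_{i,k}\|\le1/4$ and $\E[\|\hat g_{i,k}\|^2\mid\mathcal F_k]\le(1+1/4)^2\le2$. The optimality condition for $x_{i,k+1}$, the three-point identity for Bregman distances and Lemma \ref{lem:breg}(b) give
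\[
V_{k+1}\le V_k-\alpha\ip{\hat g_k}{x_k-y}+\alpha^2\sum_i\|\hat g_{i,k}\|^2\big(\pi_i+\|x_{i,k}-c_i\|\big).
\]
Discarding large samples changes the conditional mean by at most $8\alpha\E[\|g_{i,k}\|^2\mid\mathcal F_k]\le8\alpha$. So $\E[\hat g_{i,k}\mid\mathcal F_k]$ is within $9\alpha$ of $\phi_i(x_k)+\eta\nabla R_i(x_{i,k})$. By \eqref{eq:minty} and the convexity of the truncated terms in \eqref{eq:R},
\[
\ip{\phi(x_k)+\eta\nabla R(x_k)}{x_k-y}\ge\eta\ip{\nabla R(x_k)-\nabla R(y)}{x_k-y}\ge\eta V_k .
\]
Combining these estimates with \eqref{eq:dist} and $\alpha=10^{-4}\eta$, we obtain
\begin{align*}
\E[V_{k+1}\mid\mathcal F_k]&\le(1-\alpha\eta)V_k+9\alpha^2\|x_k-y\|_1+2\alpha^2\big(Z+\|x_k-y\|_1\big)\\
&\le(1-\alpha\eta+198\alpha^2)V_k+3\alpha^2Z\ \le\ (1-\alpha\eta/2)V_k+3\alpha^2Z .
\end{align*}
Moreover $V_0\le\sum_i\|y_i-c_i\|\ln(1+1/\pi_i)\le4SZ$. Therefore
\[
\E V_K\le4SZe^{-\alpha\eta K/2}+6\alpha Z/\eta\le14\cdot10^{-4}Z .
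\]
Now \eqref{eq:dist} yields $\E\|x_K-y\|_1\le Z/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:outer}]
Fix a player. Write $c,\pi,d$ for its data in epoch $s$, and $c',\pi'$ for its next center and scale. Passing from $R_{i,s}$ to $R_{i,s+1}$ removes the convex function
\[
\chi_i(x_i)=\psi_\pi(x_i-c)-\psi_\pi^d(x_i-c)=\int_0^{\|x_i-c\|}\Big(\ln\frac{\pi+t}{\pi+d}\Big)_+dt
\]
and adds the convex function $\zeta_i(x_i)=\psi_{\pi'}(x_i-c')$. With $r=\|x_i-c'\|$, we claim that
\begin{equation}\label{eq:sand}
r-2\pi'\le\zeta_i(x_i)-\chi_i(x_i)\le5r .
\end{equation}
Recall that $\pi+d=32\pi'$. Since $\|x_i-c\|\le r+d$,
\[
\zeta_i(x_i)-\chi_i(x_i)\ge\int_0^r\ln\frac{1+t/\pi'}{1+t/(32\pi')}\,dt .
\]
The integrand is nonnegative, and it is at least $1$ for $t\ge2\pi'$. This proves the lower bound. Since $\|x_i-c\|\ge r-d$,
\[
\chi_i(x_i)\ge\int_0^r\ln\max\Big\{1,\frac{t}{32\pi'}-1\Big\}dt\ge\int_0^r\ln\frac{1+t/(32\pi')}{3}\,dt\ge\zeta_i(x_i)-r\ln96 .
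\]
This proves the upper bound, as $\ln96<5$.

Let $\chi=\sum_i\chi_i$ and $\zeta=\sum_i\zeta_i$. The function $R_s-\chi=R_{s+1}-\zeta$ is convex. Hence \eqref{eq:two} implies $\ip{\nabla\zeta(y_{s+1})-\nabla\chi(y_s)}{y_{s+1}-y_s}\le0$. By convexity of $\zeta$ and $\chi$,
\[
\zeta(y_{s+1})-\zeta(y_s)\le\ip{\nabla\zeta(y_{s+1})}{y_{s+1}-y_s}\le\ip{\nabla\chi(y_s)}{y_{s+1}-y_s}\le\chi(y_{s+1})-\chi(y_s).
\]
Thus $(\zeta-\chi)(y_{s+1})\le(\zeta-\chi)(y_s)$. Put $\delta=\|c_{s+1}-y_s\|_1$. Then \eqref{eq:sand} gives $Z_{s+1}\le3\sum_i\pi_{i,s+1}+5\delta$. Finally, the triangle inequality gives $\sum_i\pi_{i,s+1}\le(Z_s+\delta)/32$, and the result follows.
\end{proof}

\section{Proof of Proposition \ref{prop:core}}\label{app:low}
By induction on the level, a cut of level $j$ and index $t$ has the following properties. Its weight vector is deterministic and supported on $[t]$. The entries of that vector are multiples of $q^{-L}$ in $[0,1]$, and
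\begin{equation}\label{eq:theta}
(\theta_P)_t=1,\qquad\|\theta_P\|_1=j,\qquad\|\theta_P-e_t\|_\infty\le(j-1)/q .
\end{equation}
The last bound uses that the parents have distinct indices. Also $0<H_P\le4T\sum_j\Delta_j\le n^{0.7}$. Finally, $H_P$ and $\gamma_P$ depend only on the columns and offsets with index at most $t$.

\begin{lemma}\label{lem:matrix}
With probability at least $1-1/n$, the matrix $A$ has both of the following properties.\\
(a) $\|\gamma_P-A\theta_P\|_1\le LT$ for every cut $P$.\\
(b) For every $Q\subset[T]$ with $|Q|\in\{Lq,T\}$, there is $B_Q\subset[n]$ such that $|B_Q|\ge n^{0.99}$ and
\[
\frac1{|B_Q|}\sum_{i\in B_Q}A_{it}\ge\frac1{10}\sqrt{\frac{\ell}{|Q|}}\;\mathbf 1\{t\in Q\}-n^{-1/3}\qquad\forall t\in[T].
\]
\end{lemma}
\begin{proof}
(a) Fix a cut of index $t$. Entry $i$ is clipped only if $|(A(\theta_P-e_t))_i|>1$. By \eqref{eq:theta}, $\|\theta_P-e_t\|^2\le L^2/q$. Hoeffding's inequality bounds the probability of clipping by $2e^{-q/(2L^2)}\le n^{-4}$. The rows are independent, so $T$ or more entries are clipped with probability at most $n^{-3T}$. There are at most $(q^L+1)^T\le n^T$ distinct weight vectors, and clipping changes an entry by at most $L$. Hence (a) fails with probability at most $n^{-2T}$.

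(b) Let $B_Q$ be the set of rows $i$ with $\sum_{t\in Q}A_{it}\ge\frac1{10}\sqrt{\ell|Q|}$. The probability that a sum of $m$ random signs exceeds $x\sqrt m$ is asymptotic to the Gaussian tail at $x$ when $x\to\infty$ and $x^3/\sqrt m\to0$ \cite[Section VII.6]{feller}. This applies with $x=\sqrt\ell/10$ and $m=|Q|\ge L\ell^3$. So a row belongs to $B_Q$ with probability $p_Q\ge2n^{-0.01}$.

By symmetry, $\E[A_{it}\mathbf 1\{i\in B_Q\}]$ is at least $\frac1{10}p_Q\sqrt{\ell/|Q|}$ for $t\in Q$. It is zero for $t\notin Q$. By Hoeffding's inequality, all the quantities $|B_Q|$ and $\sum_{i\in B_Q}A_{it}$ are within $n^{0.6}$ of their means, except with probability $2^{T+1}(T+1)e^{-n^{0.2}/2}$. This gives (b).
\end{proof}

\begin{lemma}\label{lem:approx}
Let $v\in[-2T,2T]^n$.\\
(a) If $v$ is independent of $a_t$, then $|\ip{a_t}{v}|\le n^{0.55}$ except with probability $n^{-2}$. The same holds for fixed $a_t$ and $v=TU$.\\
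(b) Suppose that Lemma \ref{lem:matrix}(a) holds and that $\|z-A^\top v\|_\infty\le2n^{0.55}$. Then $|\ip{\gamma_P}{v}-\ip{\theta_P}{z}|\le n^{0.56}$ for every cut $P$.\\
(c) If $v$ is independent of $A$, then $\Phi(v)\le2n^{0.7}$ except with probability $2/n$.
\end{lemma}
\begin{proof}
Hoeffding's inequality bounds the probabilities in (a) by $2\exp(-n^{0.1}/(8T^2))$. The error in (b) is at most $2LT^2+2Ln^{0.55}$. Part (c) follows from (a), from (b) with $z=0$, and from $H_P\le n^{0.7}$.
\end{proof}

For $z\in\R^T$, let $V_{j,t}(z)$ be the maximum of $H_P+\ip{\theta_P}{z}$ over the cuts of level $j$ and index $t$. Set it to $-\infty$ if there is no such cut. Then $V_{1,t}(z)=z_t+H_{1,t}$, and for $j\ge2$,
\begin{equation}\label{eq:dp}
V_{j,t}(z)=z_t+H_{j,t}+\max_{J\subset[t-1],\,|J|=q}\ \frac1q\sum_{s\in J}V_{j-1,s}(z).
\end{equation}
The next lemma shows that a query uncovers only one new column, although there are $L$ levels.

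\begin{lemma}\label{lem:chain}
Suppose that $z_t=0$ for all $t\ge\tau$, and that
\begin{equation}\label{eq:notie}
|V_{j,\tau}(z)-V_{j,s}(z)|\ge\Delta_j/T^5\qquad\text{for all $j$ and $s<\tau$ for which both values are finite.}
\end{equation}
Let $M=\max_{j\in[L],\,s\le\tau}V_{j,s}(z)$. Then $V_{j,t}(z)\le M-\Delta_j$ for all $j$ and all $t>\tau$.
\end{lemma}
\begin{proof}
We use induction on $j$ and omit the argument $z$. For $j=1$, $V_{1,t}\le V_{1,\tau}-2\Delta_1$. Let $j\ge2$, suppose $V_{j,t}$ is finite, and let $J$ attain the maximum in \eqref{eq:dp}. If $J\subset[\tau-1]$, then $J$ is also available at index $\tau$, and so $V_{j,t}\le V_{j,\tau}-2\Delta_j$.

Otherwise, every $s\in J$ has $V_{j-1,s}\le M$, and at least one has $V_{j-1,s}\le M-\Delta_{j-1}/T^5$. The latter follows from the induction hypothesis if $\max J>\tau$, and from \eqref{eq:notie} if $\max J=\tau$. Since $\Delta_{j-1}=T^7\Delta_j$ and $T\ge5q$,
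\[
V_{j,t}\le4T\Delta_j+M-\frac{\Delta_{j-1}}{qT^5}\le M-\Delta_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
{\em The last column stays hidden.} Consider the auxiliary interaction in which the $\tau$th query $v_\tau$ is answered using only the zero function and the cuts of index at most $\tau$. There $v_\tau$ is independent of all columns and offsets with index at least $\tau$. Likewise, the output $u$ is independent of $a_T$. Put
\[
z^\tau=\big(\ip{a_1}{v_\tau},\dots,\ip{a_{\tau-1}}{v_\tau},0,\dots,0\big).
\]
Condition on the coins of the procedure and on the data with index below $\tau$. The values $V_{j,s}(z^\tau)$ with $s<\tau$ are then fixed. When finite, $V_{j,\tau}(z^\tau)$ is a fixed number plus $\xi_{j,\tau}\Delta_j$. Hence \eqref{eq:notie} fails for some $z^\tau$ with probability at most $2LT^2\cdot T^{-5}\le T^{-2}$.

By Lemmas \ref{lem:matrix} and \ref{lem:approx}(a), the following all hold with probability at least $1-2T^{-2}$:
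\begin{itemize}
\item both conclusions of Lemma \ref{lem:matrix};
\item condition \eqref{eq:notie} for every $z^\tau$;
\item $|\ip{a_t}{v_\tau}|\le n^{0.55}$ for all $t\ge\tau$, and $|\ip{a_T}{u}|\le n^{0.55}$.
\end{itemize}
Work on this event. Since $\Delta_L=n^{0.6}>2n^{0.56}$, Lemmas \ref{lem:approx}(b) and \ref{lem:chain} show that no cut of index above $\tau$ is a maximizer at $v_\tau$. So the auxiliary and the true interactions coincide.

{\em The gradient at the output.} Let $z=(\ip{a_1}{u},\dots,\ip{a_{T-1}}{u},0)$ and $M=\max_{j,t}V_{j,t}(z)$. Note that $M\ge V_{1,T}(z)\ge3\Delta_1$. Fix a level $j<L$. Fewer than $q$ indices $t<T$ satisfy $V_{j,t}(z)\ge M-\Delta_L$. Otherwise \eqref{eq:dp} would give
\[
V_{j+1,T}(z)\ge3\Delta_{j+1}+M-\Delta_L>M .
\]
Hence some set $Q_0\subset[T]$ of size $Lq$ contains every index $t$ for which $V_{j,t}(z)\ge M-\Delta_L$ at some level $j<L$.

Let $\theta(U)$ and $\gamma(U)$ be the weight vector and slope of the maximizer at $u+TU$. Both are taken to be zero for the zero function. Then $\nabla\bar\Phi(u)=\E_U\gamma(U)$. With $\bar\theta=\E_U\theta(U)$, we have
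\[
\bar\theta\ge0,\qquad\|\bar\theta\|_1\le L,\qquad\|\nabla\bar\Phi(u)-A\bar\theta\|_1\le LT .
\]
By Lemma \ref{lem:approx}(a), $\|z-A^\top(u+TU)\|_\infty\le2n^{0.55}$ with probability at least $0.8$ over $U$. In that case Lemma \ref{lem:approx}(b) shows that the maximizer is a cut $P$ with $H_P+\ip{\theta_P}{z}\ge M-\Delta_L$. Such a cut has level $L$ or has its index in $Q_0$. One of these two alternatives has probability at least $0.4$. By \eqref{eq:theta},
\[
\sum_{t\in[T]}\bar\theta_t\ge0.4L\qquad\text{or}\qquad\sum_{t\in Q_0}\bar\theta_t\ge0.4 .
\]
Take $Q=[T]$ in the first case and $Q=Q_0$ in the second. By the two expressions for $\rho$, in both cases $\frac1{10}\sqrt{\ell/|Q|}\sum_{t\in Q}\bar\theta_t\ge1.2\rho$. Lemma \ref{lem:matrix}(b) now gives
\[
\frac1{|B_Q|}\sum_{i\in B_Q}\partial_i\bar\Phi(u)\ge1.2\rho-Ln^{-1/3}-LTn^{-0.99}\ge\rho .\qedhere
\]
\end{proof}

\end{document}
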